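\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{On Satisfying Resilient Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}

\begin{document}
\maketitle

\begin{abstract}
A CNF formula is $r$-resilient, in the sense of Kun and Reyzin, if it stays satisfiable however $r$ of its variables are fixed. Its clauses then have more than $r$ literals, and this alone makes sparse resilient formulas easy to satisfy. We ask whether resilience buys more than wide clauses do. An $r$-resilient formula with at most $2^{r+1}$ clauses can be satisfied in polynomial time. We prove that, when $r$ is unbounded, allowing $2^{\varepsilon(r+1)}$ more clauses makes the problem NP-hard for every $\varepsilon>0$. For each large fixed $k$, we prove that $(k-1)$-resilient $k$-SAT is NP-hard with $(2/e+o(1))2^k/k$ occurrences per variable, asymptotically matching the Lov\'asz Local Lemma. Both results rest on a new family of partitions of the hypercube into subcubes. For each fixed $k\geq3$, we also reduce $k$-SAT to $(k-1)$-resilient $k$-SAT with a constant-factor increase in the number of variables.
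\end{abstract}

\section{Introduction and related work}

One way to look for tractable cases of a search problem is to promise that the instance is solvable with room to spare. Kun and Reyzin~\cite{KR} proposed \emph{resilience} as such a promise: a formula is $r$-resilient if it has a satisfying assignment even after an adversary fixes $r$ variables. They showed that, for constants $k\geq3$ and $r<k$, satisfying an $r$-resilient $k$-CNF formula is NP-hard.

Enough resilience does make satisfiability easy, for a rather dull reason. The adversary could falsify any clause of at most $r$ literals, so every clause must be wider than that. If the clauses are few, a first-moment argument then finds a solution. If every variable occurs rarely, the Lov\'asz Local Lemma does.

These algorithms use almost none of the promise. Resilience says that no short clause is \emph{implied} by the formula, while they only need that no short clause is \emph{written} in it. Moreover, the reductions showing that these algorithms are essentially optimal for wide clauses work by forcing variables, so their outputs are not even 1-resilient. This suggests a question: does resilience move the boundary of tractability any further than clause width does?

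We show that, up to lower-order terms, it does not. Our main theorem concerns formulas with $m$ clauses whose resilience $r$ may grow with $m$. For every fixed $\varepsilon>0$, finding a satisfying assignment is
\[
\begin{array}{ll}
\text{possible in polynomial time} & \text{ when } m\leq 2^{r+1},\\[2pt]
\text{NP-hard} & \text{ when } m\leq 2^{r+1}+2^{\varepsilon(r+1)}.
\end{array}
\]
Unless P $=$ NP, the resilience needed to make SAT easy is therefore $\log_2m-1$, to within an additive $o(1)$. For large fixed $k$, we likewise locate the boundary for $(k-1)$-resilient $k$-SAT at $(2/e+o(1))2^k/k$ occurrences per variable, where the algorithm on the easy side is randomized. In both cases the algorithms are standard, and our contribution is the hardness.

Briefly, we start from an unsatisfiable formula with $2^k$ clauses of width $k$, the fewest possible. We design it so that deleting only $2^{\varepsilon k}$ clauses leaves a $(k-1)$-resilient formula. Each deleted clause is then replaced by a gadget that lets an assignment falsify it only at the price of solving a 3-SAT instance.

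After reviewing earlier work, we give definitions and preliminary bounds in Section~\ref{sec:prelim}. Section~\ref{sec:cages} describes the gadgets, and Section~\ref{sec:partition} builds the unsatisfiable formula. We prove the two hardness theorems in Section~\ref{sec:main} and close with open problems in Section~\ref{sec:open}.

\subsection{Related work on resilience}

Resilient formulas appear earlier, under the name \emph{supersymmetric}, in Gottlob's work on minimal constraint networks~\cite{Gottlob}. Abramsky, Gottlob and Kolaitis~\cite{AGK} study the related requirement that all small locally consistent assignments extend to solutions. Ham and Jackson~\cite{HJ} prove hardness under promises of this kind for general constraint languages.

These papers treat the resilience as a constant, but one can ask what their reductions give when it grows. From a 3-CNF formula with $\mu$ clauses, Kun and Reyzin expand a disjunction of $r+1$ copies into $\mu^{r+1}$ clauses. Gottlob replaces each variable by $2r+1$ variables and obtains $\binom{2r+1}{r+1}^3\mu$ clauses. The latter implicitly gives hardness for $r$ up to about $\frac16\log_2m$, the best bound we know of in the literature. We know of no earlier bound on occurrences for resilient formulas that approaches the Local Lemma.

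\subsection{Previous work on wide clauses}

Call a formula an \emph{exact} $k$-CNF if every clause has exactly $k$ distinct variables. Crowston et al.~\cite{CGJRS} prove hardness for exact $k$-CNFs of logarithmic width by taking all but one of the clauses on $k$ variables and padding a 3-SAT instance with the literals this forces to be false. With its filler clauses omitted, their construction gives NP-hardness at $2^k+2^{\varepsilon k}$ clauses. Our reduction follows this outline, but it must do so without forcing anything.

Let $f(k)$ be the largest $s$ such that every exact $k$-CNF with at most $s$ occurrences per variable is satisfiable. Tovey~\cite{Tovey} showed that satisfiability of exact 3-CNFs is NP-hard with four occurrences. Kratochv\'il, Savick\'y and Tuza~\cite{KST} extended this to $f(k)+1$ occurrences for every $k\geq3$. Gebauer, Szab\'o and Tardos~\cite[Theorem 1.1]{GST} proved
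\begin{equation}\label{eq:gst}
\left\lfloor\frac{2^{k+1}}{e(k+1)}\right\rfloor\leq f(k)=\left(\frac2e+O\!\left(\frac1{\sqrt k}\right)\right)\frac{2^k}{k}.
\end{equation}

An unsatisfiable exact $k$-CNF with $2^k$ clauses is the same thing as a partition of a hypercube into subcubes of codimension $k$. Filmus et al.~\cite{Filmus} study partitions in which no nontrivial union of parts is a subcube, including perfect matchings due to Perezhogin. We need a different, quantitative property: every larger subcube must meet very many parts. Our construction uses Ambainis's four-variable function and its iterates~\cite{Ambainis}. Iterating a small subcube partition is an idea from query complexity~\cite{Savicky}, as is replacing variables by parities.

\section{Resilient formulas and preliminary bounds}\label{sec:prelim}

\subsection{Problem definition and remarks}

A clause is a disjunction of literals on distinct variables, and its \emph{width} is the number of these literals. A $k$-CNF has clauses of width at most $k$.

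\begin{prob}[resilient SAT~\cite{KR}]
A CNF formula is \emph{$r$-resilient} if every assignment to at most $r$ of its variables extends to a satisfying assignment. Given such a formula, find a satisfying assignment.
\end{prob}

Our NP-hardness results are deterministic polynomial-time reductions. They send satisfiable formulas to formulas with the stated resilience, and unsatisfiable formulas to unsatisfiable ones. The stated bounds on size hold in both cases.

\begin{obs}\label{obs:width}
Every clause of an $r$-resilient formula has width at least $r+1$.
\end{obs}

In particular, a nonempty $k$-CNF is at most $(k-1)$-resilient. We call a $(k-1)$-resilient $k$-CNF \emph{fully resilient}. Such a formula is necessarily exact.

\subsection{Upper and lower bounds}

We first record what follows from width alone.

\begin{propn}\label{prop:few}
An $r$-resilient formula with at most $2^{r+1}$ clauses can be satisfied in time polynomial in its length.
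\end{propn}
\begin{proof}
Let $X$ count the clauses falsified by a uniformly random assignment. Observation~\ref{obs:width} gives $\mathbb E X\leq1$. If some two clauses can be false together, fix such a pair and let $Y$ be the indicator that both are false. Otherwise let $Y=0$. Then $X-Y$ is a nonnegative integer which vanishes exactly on solutions.

We have $\mathbb E(X-Y)<1$. In the first case this is because $\mathbb EY>0$. In the second, $X\leq1$ everywhere and $X=0$ somewhere. Conditional expectations of $X-Y$ are easy to compute, so we can fix the variables one at a time while keeping the expectation below 1. \hfill$\square$
\end{proof}

\begin{propn}[\cite{GST,MT}]\label{prop:lll}
A fully resilient $k$-CNF with at most $\lfloor2^{k+1}/(e(k+1))\rfloor$ occurrences per variable can be satisfied in randomized polynomial time.
\end{propn}

This holds for all exact $k$-CNFs, since the lower bound in~\eqref{eq:gst} is made constructive by the algorithm of Moser and Tardos.

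Before matching these two bounds, we consider a third measure of size, the number of variables. Kun and Reyzin reach full resilience by splitting clauses, at the cost of a new variable per clause. The next reduction keeps their idea of a disjunction of copies and avoids this cost.

\begin{propn}\label{prop:linear}
For every fixed $k\geq3$, $k$-SAT on $n$ variables reduces in polynomial time to fully resilient $k$-SAT on $O(n)$ variables.
\end{propn}
\begin{proof}
Let $\varphi$ be a $k$-CNF, which we may assume has no empty clause. List each clause as $(\ell_1,\dots,\ell_k)$, repeating literals if necessary. A \emph{module} consists of a copy of the variables of $\varphi$ and $k$ groups of further variables. Group $p$ has a variable $y_{p,\ell}$ for every literal $\ell$, and \emph{selectors} $z_{p,1},\dots,z_{p,k-2}$. The clauses of the module are
\begin{align}
&y_{1,\ell_1}\vee\dots\vee y_{k,\ell_k}&&\text{for each clause }(\ell_1,\dots,\ell_k),\label{eq:pos}\\
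&(z_{p,1}\wedge\dots\wedge z_{p,k-2}\wedge y_{p,\ell})\to\ell&&\text{for each $p$ and $\ell$.}\label{eq:imp}
\end{align}
Take $k$ disjoint modules, and add every clause consisting of one unnegated selector from each module. These last clauses hold exactly when some module has all its selectors true. In that module, \eqref{eq:pos} and~\eqref{eq:imp} force a solution of $\varphi$.

Now suppose $\varphi$ is satisfiable and at most $k-1$ variables are fixed. Some module is untouched. There we use a solution of $\varphi$, give $y_{p,\ell}$ the value of $\ell$, and make all selectors true.

In any other module some group is untouched. Make its $y$-variables true, which satisfies~\eqref{eq:pos}. Make all remaining unfixed $y$-variables and selectors false. The premise of a clause~\eqref{eq:imp} can now hold only if its $k-1$ variables are precisely the fixed ones. This happens for at most one clause, and we are then free to make its conclusion true. \hfill$\square$
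\end{proof}

Thus a nondecreasing time bound $T(n)$ for fully resilient $k$-SAT gives the bound $T(O(n))+n^{O(1)}$ for satisfying any satisfiable $k$-CNF. This transfer needs no complexity hypothesis and applies to subexponential bounds too, which matters in view of the recently announced refutation of the Exponential Time Hypothesis (see~\cite{SH}).

\section{Cages}\label{sec:cages}

Both hardness theorems are built on the following object.

\begin{definition}
A \emph{cage of width $k$} is an unsatisfiable exact $k$-CNF with a distinguished set of clauses, called \emph{doors}, whose deletion leaves a fully resilient formula.
\end{definition}

The first lemma turns any cage into a reduction, at a cost proportional to the number of doors.

\begin{lemma}[locking the doors]\label{lem:lock}
Let $\Gamma$ be a cage of width $k\geq5$, and let $\varphi$ be an exact 3-CNF with $\mu$ clauses and at most four occurrences per variable. In polynomial time one can replace each door of $\Gamma$ by $(k-2)\mu$ clauses of width $k$ so that:
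\begin{enumerate}
\item the result is unsatisfiable if $\varphi$ is, and fully resilient otherwise;
\item the clauses replacing a door use only new variables and variables of that door, each of the latter at most $k-1$ times;
\item each new variable occurs at most $k+1$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
For a door $D$, let $u_1,\dots,u_{k-1}$ be the negations of $k-1$ of its literals. Continue this sequence with $(k-3)\mu$ fresh \emph{wire variables} $u_k,u_{k+1},\dots$, and split these into disjoint groups $U_1,\dots,U_\mu$ of size $k-3$. Take also a fresh copy $C_1\wedge\dots\wedge C_\mu$ of $\varphi$. Replace $D$ by
\begin{align}
&(u_{p-k+1}\wedge\dots\wedge u_{p-1})\to u_p&&\text{for each wire variable }u_p,\label{eq:wire}\\
&\textstyle\bigl(\bigwedge_{u\in U_i}u\bigr)\to C_i&&\text{for }i=1,\dots,\mu.\label{eq:guard}
\end{align}
The clause count and items 2 and 3 are immediate.

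Since $\Gamma$ is unsatisfiable, a solution of the new formula falsifies some door. For that door, $u_1,\dots,u_{k-1}$ are true. All its wire variables are then true by~\eqref{eq:wire}, and its copy of $\varphi$ is satisfied by~\eqref{eq:guard}.

Now let $\varphi$ be satisfiable, and let $\rho$ assign at most $k-1$ variables. Call a door \emph{attacked} if $\rho$ assigns a variable of its copy of $\varphi$ or makes one of its wire variables false. For a door that is not attacked, make all wire variables true and use a solution of $\varphi$. This satisfies its clauses whatever values the variables of $\Gamma$ take.

Suppose that $\rho$ attacks $s$ doors, assigns $c$ variables of $\Gamma$, and makes $b$ wire variables true. Then
\[
s+c+b\leq k-1.
\]
Handle the attacked doors in turn. When we reach one, at most $c+s-1\leq k-2$ variables of $\Gamma$ have values. So there is a largest index $i\leq k-1$ for which its literal $u_i$ has no value. Make this literal false, and call it the door's \emph{stop}. Afterwards $c+s\leq k-1$ variables of $\Gamma$ have values, and we extend these to a solution of the non-door clauses. Finally, make all unassigned wire variables of attacked doors false.

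Consider a clause~\eqref{eq:wire} of an attacked door. If its premise contains the stop, it is satisfied. Otherwise the premise lies entirely after the stop. Each true literal in it is then either a literal of $\Gamma$ assigned before the stop was chosen, or a wire variable made true by $\rho$. There are at most $(c+s-1)+b\leq k-2$ of these, so the premise is false.

It remains to satisfy~\eqref{eq:guard} for an attacked door. Since $b\leq k-2<2(k-3)$, at most one group $U_i$ is entirely true. If there is one, then $\rho$ assigns at most two variables of the copy of $\varphi$. Hence $C_i$ has an unassigned variable with which we can satisfy it. \hfill$\square$
\end{proof}

The second lemma lets a narrow cage lend its resilience to an arbitrary unsatisfiable formula. Given a formula $F$ and a cage $\Gamma$, take a copy $\Gamma_E$ on fresh variables for each clause $E$ of $F$. Define
\[
F\otimes\Gamma=\bigwedge_{E\in F}\ \bigwedge_{C\in\Gamma_E}(E\vee C),
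\]
and declare $E\vee C$ a door when $C$ is one.

\begin{lemma}[widening]\label{lem:widen}
If $F$ is an unsatisfiable exact $a$-CNF and $\Gamma$ is a cage of width $j$, with $a,j\geq1$, then $F\otimes\Gamma$ is a cage of width $a+j$.
\end{lemma}
\begin{proof}
Every assignment falsifies some $E$ and some clause of $\Gamma_E$, so the formula is unsatisfiable. Let $\rho$ assign at most $a+j-1$ variables, and call $E$ \emph{spoiled} if at least $j$ of them belong to $\Gamma_E$. For each unspoiled $E$, we can satisfy the non-door clauses of $\Gamma_E$.

If $s\geq1$ clauses are spoiled, then $\rho$ assigns at most $a+j-1-sj\leq a-s$ variables of $F$. Each spoiled $E$ therefore has at least $s$ unassigned variables. We can satisfy all the spoiled clauses by choosing a different variable for each. \hfill$\square$
\end{proof}

\section{Small cages with few doors}\label{sec:partition}

A cage with $2^k$ clauses corresponds to a partition of a hypercube into subcubes of codimension $k$, where each clause is falsified on one part. Deleting the doors leaves a formula whose solutions are the points of the door parts. So the doors must meet every subcube of codimension $k-1$.

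If the partition comes from a decision tree, two sibling leaves form such a subcube, and at least half the clauses must be doors. We need a partition at the opposite extreme.

\subsection{A function with many certificates}

Ambainis's function $A:\{0,1\}^4\to\{0,1\}$ equals 1 on the first row below and 0 on the second:
\[
\begin{array}{cccccccc}
0000,&0001,&0011,&0111,&1111,&1110,&1100,&1000,\\
0010,&0110,&0100,&0101,&1101,&1001,&1011,&1010.
\end{array}
\]
Each row is an induced 8-cycle of the cube. In particular, $A$ is not constant on any square (two-dimensional face). The edges of the two cycles split into disjoint perfect matchings
\begin{align*}
M_0&=\{000{*},\ 111{*},\ 01{*}0,\ 10{*}1,\ 0{*}11,\ 1{*}00,\ {*}101,\ {*}010\},\\
M_1&=\{010{*},\ 101{*},\ 00{*}1,\ 11{*}0,\ 0{*}10,\ 1{*}01,\ {*}000,\ {*}111\}.
\end{align*}
Let $d_b(y)$ be the position of the star in the edge of $M_b$ containing $y$. Then $d_0(y)\neq d_1(y)$, and flipping coordinate $d_b(y)$ changes neither $A$ nor $d_b$. Parallel edges of $M_0$ are antipodal, so no square contains two of them.

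For $h\geq1$, let $g$ be the function of $4^h$ inputs computed by a complete 4-ary tree with $h$ levels of $A$-gates. Given an input $p$ and a string $\sigma\in\{0,1\}^h$, first evaluate the tree. Then, at each gate on level $i$ whose children have values $y$, discard the subtree of child $d_{\sigma_i}(y)$. Let $S_\sigma(p)$ be the set of $3^h$ inputs that survive.

\begin{lemma}[certificates]\label{lem:cert}
The following hold for every $p$.
\begin{enumerate}
\item If $p'$ agrees with $p$ on $S_\sigma(p)$, then $g(p')=g(p)$ and $S_\sigma(p')=S_\sigma(p)$.
\item Fixing fewer than $3^h$ inputs leaves both values of $g$ possible.
\item For uniformly random $\sigma$, we have $\sum_v\Pr[v\in S_\sigma(p)]^2=(5/2)^h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove items 1 and 2 by induction on the height, starting from a single input. For item 1, the three surviving children of the root keep their values and their surviving inputs. The vector $y$ at the root thus stays on the same edge of $M_{\sigma_1}$. So the root keeps its value and discards the same child.

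For item 2, at least two children have fewer than $3^{h-1}$ fixed inputs below them. Their values can be chosen freely, and $A$ is not constant on a square.

For item 3, the values of the gates do not depend on $\sigma$. Every gate retains its children with probabilities $1,1,\frac12,\frac12$ in some order, and different levels use independent bits. Each level therefore multiplies the sum of squares by $5/2$. \hfill$\square$
\end{proof}

\subsection{The partition}

By item 3, a random certificate has little overlap with any given set of comparable size. We will use some of the variables to choose $\sigma$, in such a way that an adversary cannot afford to control this choice.

\begin{lemma}[spreading out]\label{lem:spread}
Let $t,h\geq1$ and $q\geq24$ be integers, and put
\[
k=(t+1)3^hq,\qquad\eta=\frac1{t+1}+\left(\frac56\right)^{h/2}+\frac1q.
\]
For some $N$, there is a partition of $\{0,1\}^N$ into subcubes of codimension $k$ such that every subcube of codimension less than $k$ meets at least $2^{(1-\eta)k}$ parts. For fixed $t$ and $h$, we have $N=O(k)$, and the parts can be listed in time $2^{O(k)}$.
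\end{lemma}
\begin{proof}
Let $\lambda=3^hq$. The variables form $t$ \emph{address units}, each made of $4^h$ blocks of $q$ bits, and $t+1$ \emph{steering units}, each made of four blocks of $\lambda/3$ bits. Number the steering units $0,\dots,t$. Given a point $x$, we choose blocks to \emph{keep} in three steps.
\begin{enumerate}
\item Let $p^i$ be the vector of block parities of address unit $i$, and put $a=g(p^1)+\dots+g(p^t)$.
\item Let $y$ be the vector of block parities of steering unit $a$. Keep its three blocks other than block $d_0(y)$. If their Hamming weights are $w_1,w_2,w_3$, let $\sigma$ be the $h$-bit representation of $\sum_i\lfloor w_i/2\rfloor\bmod2^h$.
\item In each address unit $i$, keep the blocks in $S_\sigma(p^i)$.
\end{enumerate}
Let $Q(x)$ be the subcube of points that agree with $x$ on all kept blocks. Its codimension is $\lambda+t\lambda=k$.

\emph{The subcubes form a partition.} Let $x'\in Q(x)$. By Lemma~\ref{lem:cert}(1), applied with the string $\sigma$ of $x$, the point $x'$ has the same value of $a$. Its vector $y$ lies on the same edge of $M_0$, so it keeps the same steering blocks and computes the same $\sigma$. By Lemma~\ref{lem:cert}(1) again, it keeps the same address blocks. Hence $Q(x')=Q(x)$. The bound on $N$ is clear, and we can list the parts by running through all $x$.

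Now let $R$ be a subcube fixing fewer than $k$ bits. We choose a point $x\in R$ in stages, and then vary it to reach many parts.

\emph{Choosing the address.} Call a unit \emph{heavy} if $R$ fixes at least $\lambda$ of its bits, and \emph{light} otherwise. At most $t$ units are heavy. In a light address unit, fewer than $3^h$ blocks are entirely fixed, so both values of $g$ are possible by Lemma~\ref{lem:cert}(2). If $u$ address units are heavy, then $a$ takes at least $t-u+1$ values on $R$, while at most $t-u$ steering units are heavy. Choose the address bits of $x$, consistently with $R$, so that steering unit $a$ is light. This determines $p^1,\dots,p^t$.

\emph{Choosing $\sigma$.} For an address block $v$, let $\alpha_v\in[0,1]$ be the fraction of its bits fixed by $R$. Let $\pi_v$ be the probability that step 3 keeps it when $\sigma$ is uniformly random. We have $\sum_v\alpha_v^2\leq\sum_v\alpha_v\leq(t+1)3^h$, and Lemma~\ref{lem:cert}(3) gives $\sum_v\pi_v^2=t(5/2)^h$. By Cauchy--Schwarz, the expected number of fixed bits in kept address blocks is
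\[
q\sum_v\alpha_v\pi_v\leq q\sqrt{(t+1)3^h\cdot t(5/2)^h}\leq(5/6)^{h/2}k.
\]
Choose a string $\sigma$ for which the number is at most this large.

\emph{Steering to $\sigma$.} Steering unit $a$ has more than $\lambda/3$ free bits. So some block $j$ has more than $\lambda/12\geq2^{h+1}$ free bits, and some other block $j'$ has a free bit. Varying the parities of these two blocks moves $y$ over a square. Since $M_0$ has no two parallel edges in a square, we can arrange that $d_0(y)\neq j$, so that block $j$ is kept. Its weight can take any residue modulo $2^{h+1}$. We can therefore adjust it, without changing its parity, so that step 2 outputs $\sigma$. Complete $x$ arbitrarily within $R$.

\emph{Counting parts.} Vary the free bits of the kept address blocks, preserving the parity of each block. All the resulting points lie in $R$ and keep the same blocks. Any two differ on a kept bit, so they lie in different parts. There are at least $t\lambda-(5/6)^{h/2}k$ such free bits and at most $t3^h\leq k/q$ parity conditions. As $t\lambda=k-k/(t+1)$, we obtain at least $2^{(1-\eta)k}$ parts. \hfill$\square$
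\end{proof}

\begin{thm}\label{thm:cage}
For every fixed $\varepsilon>0$ and all sufficiently large $k$, there is a cage of width $k$ with exactly $2^k$ clauses and at most $2^{\varepsilon k}$ doors. It can be constructed in time $2^{O(k)}$.
\end{thm}
\begin{proof}
Fix $t$ and $h$ so that $\eta\leq\varepsilon/2$ for all large $q$. Suppose first that $k=(t+1)3^hq$, and take the partition of Lemma~\ref{lem:spread}. There are at most $3^N$ subcubes of codimension less than $k$, and each meets at least a $2^{-\eta k}$ fraction of the $2^k$ parts.

Choose the doors greedily. By averaging, some part always meets at least a $2^{-\eta k}$ fraction of the subcubes that no door meets yet. After $\lceil2N\,2^{\eta k}\rceil$ steps, at most $3^Ne^{-2N}<1$ subcubes remain. This gives a cage with $O(k2^{\varepsilon k/2})$ doors in time $2^{O(k)}$.

For any other $k$, write $k=j+a$, where $j$ is a multiple of $(t+1)3^h$ and $1\leq a<(t+1)3^h$. Apply the widening lemma to the cage of width $j$ and the formula of all $2^a$ clauses of width $a$ on $a$ variables. The result has $2^k$ clauses, and the number of doors grows by a bounded factor. In both cases there are at most $2^{\varepsilon k}$ doors once $k$ is large. \hfill$\square$
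\end{proof}

\section{NP-hardness at the two thresholds}\label{sec:main}

We can now prove our main theorem, which complements Proposition~\ref{prop:few} with $r=k-1$.

\begin{thm}\label{thm:clauses}
For every fixed $\varepsilon>0$, it is NP-hard to satisfy a $(k-1)$-resilient $k$-CNF with at most $2^k+2^{\varepsilon k}$ clauses, where $k$ is part of the input.
\end{thm}
\begin{proof}
We reduce from exact 3-SAT with at most four occurrences per variable~\cite{Tovey}. Given an instance with $\mu$ clauses, choose $k=O(\log\mu)$ large enough that $k\geq5$, that $k\mu\leq2^{\varepsilon k/2}$, and that Theorem~\ref{thm:cage} applies with $\varepsilon/2$. Building the cage takes time $2^{O(k)}$, which is polynomial in $\mu$. Lock its doors using Lemma~\ref{lem:lock}. The result has at most
\[
2^k+2^{\varepsilon k/2}(k-2)\mu\leq2^k+2^{\varepsilon k}
\]
clauses. It is fully resilient if the instance is satisfiable, and unsatisfiable otherwise. \hfill$\square$
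\end{proof}

To match Proposition~\ref{prop:lll}, we attach a cage of logarithmic width to an unsatisfiable formula with few occurrences.

\begin{thm}\label{thm:occ}
There is a constant $c$ such that, for every sufficiently large fixed $k$, it is NP-hard to satisfy a $(k-1)$-resilient $k$-CNF in which each variable occurs at most
\[
\left(\frac2e+\frac c{\sqrt k}\right)\frac{2^k}k
\]
times.
\end{thm}
\begin{proof}
Let $j=\lceil4\log_2k\rceil$. Theorem~\ref{thm:cage} gives a cage $\Gamma$ of width $j$ with $2^j$ clauses and at most $2^{j/2}$ doors. By the definition of $f$, there is an unsatisfiable exact $(k-j)$-CNF $F$ with at most $d=f(k-j)+1$ occurrences per variable. By the widening lemma, $F\otimes\Gamma$ is a cage of width $k$. It depends only on $k$, so locking its doors is a polynomial-time reduction from exact 3-SAT with four occurrences.

We count occurrences in the output. A variable introduced by Lemma~\ref{lem:lock} occurs at most $k+1$ times. A variable of a copy of $\Gamma$ occurs at most $k2^j\leq2k^5$ times. Both are within the bound for large $k$. A variable of $F$ lies in at most $d2^j$ clauses of $F\otimes\Gamma$, of which at most $d2^{j/2}$ are doors. Since $2^{j/2}\geq k^2$, it occurs in the output at most
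\[
d2^j+kd2^{j/2}\leq d2^j\left(1+\frac1k\right)
\]
times. By~\eqref{eq:gst},
\[
d2^j=\left(\frac2e+O\!\left(\frac1{\sqrt k}\right)\right)\frac{2^k}{k-j}+2^j.
\]
As $j=O(\log k)$, the claimed bound follows. \hfill$\square$
\end{proof}

\section{Discussion and open problems}\label{sec:open}

In both the number of clauses and the number of occurrences, the boundary for resilient formulas agrees asymptotically with the boundary for formulas that merely have wide clauses. Resilience could still matter at a finer scale. For instance, Theorem~\ref{thm:clauses} says nothing about fully resilient formulas with $2^k+k^{O(1)}$ clauses. A related extremal problem is to find the least number of doors in a cage with $2^k$ clauses.

Ordinary $k$-SAT becomes hard at exactly $f(k)+1$ occurrences, whereas Theorem~\ref{thm:occ} is only asymptotic. Does full resilience delay this jump for some $k$? The first case to decide is 2-resilient 3-SAT with four occurrences per variable.

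Finally, the same question can be asked of the other resilient problems of Kun and Reyzin. In graph coloring, resilience excludes certain small subgraphs, much as it excludes short clauses here. It would be interesting to know whether the maximum degree at which resilient coloring becomes hard is determined by those small subgraphs alone.

\end{document}
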